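# SHORT CONVERGENCE PROOFS FOR TWO CONSTRAINED PARALLEL VARIABLE DISTRIBUTION METHODS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sagastizábal and Solodov proved two convergence theorems for parallel variable distribution (PVD). One concerns a sequential quadratic programming method for block-separable, possibly nonconvex constraints. The other concerns inexact projected gradient directions for convex constraints. We give short, self-contained proofs of both, with Lipschitz continuity of derivatives relaxed to continuity. For the first method, with an eventually constant penalty parameter and bounded, uniformly positive definite matrices, every primal-dual accumulation point is a Karush-Kuhn-Tucker point. This follows by applying at the accumulation point the lemma that makes the line-search finite, so no stepsize estimate is needed. For the second method, with differentiable convex constraints and exactly solved parallel subproblems, every accumulation point is stationary. Here one inequality replaces the error bound and all use of the projection operator. It also shows that one of the two original accuracy tests is unnecessary.

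**Key words.** Variable distribution, sequential quadratic programming, exact penalty, inexact projection, global convergence.

**AMS subject classifications.** 90C30, 90C55.

## 1 Introduction and Motivation

We are concerned with the problem

$$\min_{x\in\mathcal C} f(x),\qquad \mathcal C:=\{x\in\Re^n\mid c(x)\le 0\},\tag{1.1}$$

where $f:\Re^n\to\Re$ is continuously differentiable, $c:\Re^n\to\Re^m$ is differentiable, and $\mathcal C$ is nonempty. The vector $x=(x_1,\dots,x_p)$ is split into blocks $x_l\in\Re^{n_l}$, one for each of $p$ processors. Our purpose is to simplify the proofs of the two convergence theorems of Sagastizábal and Solodov [12, Theorems 2.1 and 3.1] for parallel methods applied to (1.1).

### 1.1 The PVD Framework and Its Analysis

Parallel variable distribution is due to Ferris and Mangasarian [6]. Given an iterate $x^i$ and a direction $d^i$, processor $l$ moves its own block freely and each other block along a line. That is, it solves

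$$(P_l)\qquad \min\ \{f(y)\mid y\in\mathcal C,\ \ y_k=x^i_k+\mu_kd^i_k\ \text{ with }\mu_k\in\Re\ \text{ for all }k\ne l\}.$$

The next iterate is any feasible point at least as good as all $p$ solutions.

Convergence was established in [6] for separable convex constraints, and by Solodov [13] for general convex constraints with exact projected gradient directions. The first method of [12] allows nonconvex separable constraints and replaces the subproblems by quadratic programs. The second allows inexact projections. Han, Feng, He and Guo [8] later studied a variant of the first method, with different subproblems and a nonmonotone line-search.

The first method is a block-diagonal form of sequential quadratic programming (SQP), globalized by an exact penalty function as in Han [9]. The convergence proofs known to us for Armijo-type SQP methods estimate the penalty function twice. A pointwise estimate shows that the line-search terminates. A second estimate, uniform along the iterates or a subsequence of them, controls the stepsizes. In [12] the second estimate comes from Lipschitz constants, as it does in [3] and in the convex-composite analysis of Burke and Engle [4, Theorem 4.1]. It is classical that continuous differentiability can suffice for methods of this kind (see [2, 5]), and we claim no novelty for that fact.

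The proof in Section 2 has no second estimate. The optimality system of the quadratic subproblem survives passage to the limit, so the pointwise lemma can be applied at the accumulation point itself. The device of holding one trial stepsize fixed while taking the limit is borrowed from gradient methods; see Fliege and Svaiter [7] and Iusem [10]. The underlying principle, that descent is locally uniform near a nonstationary point, is that of Polak's algorithm models [11].

For the second method, the proof in [12] first bounds the distance to the exact projection. It then carries this error through a descent estimate and through two comparisons with the projection residual. In Section 3 we instead read the accuracy test as a perturbed variational inequality, which gives both descent and stationarity. Aguiar, Ferreira and Prudente [1] use perturbed variational inequalities, with a different error term, to define inexact projections. Our final passage to the limit is the same as in their Theorem 6. What we add is the inequality of Lemma 3.1 for the computable test of [12].

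As for notation, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm, and other norms carry a subscript. The Jacobian of $c$ is $c'$. Vector inequalities and the positive part $y^+$ are understood componentwise. Positive definite matrices are symmetric. Stopping criteria are omitted, and the theorems concern infinite sequences generated by the algorithms.

## 2 Block-Separable Nonconvex Constraints

In this section $c$ is continuously differentiable and has the form $c(x)=(c_1(x_1),\dots,c_p(x_p))$, with $c_l:\Re^{n_l}\to\Re^{m_l}$. Define the continuous functions

$$v(x):=|c(x)^+|_1,\qquad \theta_\sigma(x):=f(x)+\sigma v(x),\qquad \Delta_\sigma(x,\delta):=\langle\nabla f(x),\delta\rangle-\sigma v(x).$$

**Algorithm 2.1** *Fix $\tau,\beta\in(0,1)$ and $x^0\in\Re^n$. For $i=0,1,\dots$, perform the following steps.*

**Parallelization.** *Processor $l$ chooses a positive definite matrix $M^i_l$ and finds a Karush-Kuhn-Tucker (KKT) pair $(\delta^i_l,\lambda^i_l)$ of*

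$$\min_{\delta_l}\ \Big\{\langle\nabla_{x_l}f(x^i),\delta_l\rangle+\tfrac12\langle\delta_l,M^i_l\delta_l\rangle\ \Big|\ c_l(x^i_l)+c_l'(x^i_l)\delta_l\le0\Big\}.$$

**Synchronization.** *Assemble the blocks into $\delta^i$ and $\lambda^i$, and take $\sigma_i\ge|\lambda^i|_\infty$.*

**Line-search.** *Put $x^{i+1}:=x^i+t_i\delta^i$, where $t_i$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with*

$$\theta_{\sigma_i}(x^i+t\delta^i)\le\theta_{\sigma_i}(x^i)+\tau t\,\Delta_{\sigma_i}(x^i,\delta^i).\tag{2.1}$$

As in [12], the quadratic programs are assumed feasible. The original algorithm also requires $x^0\in\mathcal C$ and $\sigma_i\ge|\lambda^i|_\infty+\underline\sigma$ for a fixed $\underline\sigma>0$, so it is a special case of the one above.

Let $M^i$ be the block-diagonal matrix with blocks $M^i_l$. Taken together, the KKT conditions of the $p$ subproblems say that $(x^i,\delta^i,\lambda^i,M^i)$ solves

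$$\nabla f(x)+M\delta+c'(x)^\top\lambda=0,\tag{2.2a}$$

$$c(x)+c'(x)\delta\le0,\tag{2.2b}$$

$$\lambda\ge0,\qquad\langle\lambda,c(x)+c'(x)\delta\rangle=0.\tag{2.2c}$$

For $\delta=0$, this is exactly the KKT system of (1.1).

We begin with the classical descent property of SQP directions (cf. [9]). It is stated for an arbitrary solution of (2.2), because it will be applied to one that need not be an iterate.

**Lemma 2.1** *Let $(x,\delta,\lambda,M)$ satisfy (2.2), with $M$ positive definite and $\delta\ne0$, and let $\sigma\ge|\lambda|_\infty$. Then $\Delta_\sigma(x,\delta)<0$, and for all sufficiently small $t>0$,*

$$\theta_\sigma(x+t\delta)<\theta_\sigma(x)+\tau t\,\Delta_\sigma(x,\delta).\tag{2.3}$$

**Proof.** The first assertion follows from

$$\begin{aligned}
\langle\nabla f(x),\delta\rangle&<-\langle\lambda,c'(x)\delta\rangle&&[\text{by (2.2a) and }\langle M\delta,\delta\rangle>0]\\
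&=\langle\lambda,c(x)\rangle&&[\text{by (2.2c)}]\\
&\le\sigma v(x).&&[\text{as }\lambda\ge0,\ |\lambda|_\infty\le\sigma]
\end{aligned}$$

By (2.2b), we have $c(x+t\delta)\le(1-t)c(x)+o(t)$ as $t\downarrow0$. Taking positive parts and summing the components gives $v(x+t\delta)\le(1-t)v(x)+o(t)$. Together with the first-order expansion of $f$, this yields

$$\theta_\sigma(x+t\delta)\le\theta_\sigma(x)+t\Delta_\sigma(x,\delta)+o(t).$$

Since $\Delta_\sigma(x,\delta)<0$ and $\tau<1$, inequality (2.3) follows. ∎

If $\delta^i=0$, then $v(x^i)=0$ by (2.2b), so $\Delta_{\sigma_i}(x^i,\delta^i)=0$ and $t_i=1$. Thus in all cases the line-search is finite and $\Delta_{\sigma_i}(x^i,\delta^i)\le0$.

**Theorem 2.1** *Let $f$ and $c$ be continuously differentiable, with $c$ block-separable, and let $\{(x^i,\lambda^i)\}$ be generated by Algorithm 2.1. Suppose that $\sigma_i=\sigma$ for all $i\ge i_0$, and that the matrices $M^i_l$ are bounded and uniformly positive definite. Then every accumulation point $(\bar x,\bar\lambda)$ of $\{(x^i,\lambda^i)\}$ is a KKT point of (1.1).*

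**Proof.** Choose a subsequence, indexed by $K$, along which $(x^i,\lambda^i,M^i)\to(\bar x,\bar\lambda,\bar M)$. The matrix $\bar M$ is positive definite. Hence, by (2.2a),

$$\delta^i=-(M^i)^{-1}\big(\nabla f(x^i)+c'(x^i)^\top\lambda^i\big)$$

has a limit $\bar\delta$ along $K$. By continuity, $(\bar x,\bar\delta,\bar\lambda,\bar M)$ satisfies (2.2) and $\sigma\ge|\bar\lambda|_\infty$. It remains to show that $\bar\delta=0$.

Suppose not. By Lemma 2.1, $\Delta_\sigma(\bar x,\bar\delta)<0$, and (2.3) holds at $(\bar x,\bar\delta)$ for some fixed $t\in\{1,\beta,\beta^2,\dots\}$. As that inequality is strict, the same $t$ satisfies (2.1) for all large $i\in K$. For these indices $t_i\ge t$, and so

$$\theta_\sigma(\bar x)\le\theta_\sigma(x^{i+1})\le\theta_\sigma(x^i)+\tau t\,\Delta_\sigma(x^i,\delta^i).$$

Here the first inequality holds because $\{\theta_\sigma(x^i)\}_{i\ge i_0}$ is nonincreasing and tends to $\theta_\sigma(\bar x)$ along $K$. Taking the limit along $K$ gives $\Delta_\sigma(\bar x,\bar\delta)\ge0$, a contradiction. ∎

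This contains [12, Theorem 2.1], which assumes Lipschitz derivatives and allows the alternative $\theta_{\sigma_i}(x^i)\to-\infty$. Under that alternative there are no accumulation points.

Four steps of the original argument have been removed:

- the formula for the directional derivative of $\theta_\sigma$;
- the quadratic upper estimates for $f$ and for the constraint violation;
- the lower bound on $t_i$ derived from the last rejected stepsize;
- the separate proof that the constraint violation tends to zero.

## 3 General Convex Constraints

We now drop separability and assume that the components of $c$ are convex and differentiable, so that $\mathcal C$ is closed and convex. A point $\bar x\in\mathcal C$ is *stationary* if it satisfies the first-order necessary condition

$$\langle\nabla f(\bar x),w-\bar x\rangle\ge0\qquad\text{for all }w\in\mathcal C.$$

Given $x$, regard $z\in\mathcal C$ as an approximate projection of $x-\nabla f(x)$ onto $\mathcal C$, with approximate multiplier $u\in\Re^m_+$. The measure of accuracy introduced in [12] is

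$$\varepsilon(x,z,u):=\tfrac12|r|+\tfrac12\sqrt{|r|^2-4\langle u,c(z)\rangle},\qquad r:=z-x+\nabla f(x)+c'(z)^\top u.\tag{3.1}$$

We need only one property of it.

**Lemma 3.1** *Let $c$ be convex and differentiable, $x\in\Re^n$, $z\in\mathcal C$, $u\in\Re^m_+$, and $\varepsilon:=\varepsilon(x,z,u)$. Then*

$$\langle z-x+\nabla f(x),z-w\rangle\le\varepsilon\max\{\varepsilon,|z-w|\}\qquad\text{for all }w\in\mathcal C.\tag{3.2}$$

**Proof.** Since $\langle u,c(z)\rangle\le0$, formula (3.1) gives $\varepsilon\ge|r|$ and $\varepsilon(\varepsilon-|r|)=-\langle u,c(z)\rangle$. With $s:=\max\{\varepsilon,|z-w|\}$, we obtain

$$\begin{aligned}
\langle z-x+\nabla f(x),z-w\rangle&=\langle r,z-w\rangle+\langle u,c'(z)(w-z)\rangle\\
&\le|r|s+\langle u,c(w)-c(z)\rangle&&[\text{by convexity and }u\ge0]\\
&\le|r|s+\varepsilon(\varepsilon-|r|)&&[\text{as }c(w)\le0]\\
&\le\varepsilon s,&&[\text{as }|r|\le\varepsilon\le s]
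\end{aligned}$$

which is (3.2). ∎

**Algorithm 3.1** *Fix $\sigma_1\in(0,1)$ and $x^0\in\mathcal C$. For $i=0,1,\dots$, perform the following steps.*

**Direction.** *Find $z^i\in\mathcal C$ and $u^i\in\Re^m_+$ for which $d^i:=x^i-z^i$ satisfies*

$$\varepsilon(x^i,z^i,u^i)\le\sigma_1|d^i|.\tag{3.3}$$

**Parallelization.** *Processor $l$ finds a global solution $y^{i,l}$ of $(P_l)$.*

**Synchronization.** *Take any $x^{i+1}\in\mathcal C$ with $f(x^{i+1})\le\min_l f(y^{i,l})$.*

Besides (3.3), the algorithm in [12] imposes the test

$$\varepsilon(x^i,z^i,u^i)\,|\nabla f(x^i)|\le\sigma_2|d^i|^2,\qquad\text{where }0<\sigma_2<(1-\sigma_1)^2.\tag{3.4}$$

Every sequence it generates is therefore covered below. Under a constraint qualification, a pair satisfying (3.3) exists, since the exact projection and its multiplier give $\varepsilon=0$. The convergence proof makes no use of such a qualification.

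**Theorem 3.1** *Let $f$ be continuously differentiable, let $c$ be convex and differentiable, and let $\{x^i\}$ be generated by Algorithm 3.1. Then $\{f(x^i)\}$ is nonincreasing, and hence converges if $f$ is bounded below on $\mathcal C$. Moreover, every accumulation point of $\{x^i\}$ is stationary.*

**Proof.** As observed in [12], for $t\in[0,1]$ the point $x^i-td^i=(1-t)x^i+tz^i$ lies in $\mathcal C$ and is feasible for each $(P_l)$, with all $\mu_k=-t$. Thus

$$f(x^{i+1})\le f(x^i-td^i)\qquad\text{for all }t\in[0,1].\tag{3.5}$$

The choice $t=0$ proves the first assertion. Next, Lemma 3.1 and (3.3) give

$$\langle\nabla f(x^i)-d^i,z^i-w\rangle\le\sigma_1|d^i|\max\{|d^i|,|z^i-w|\}\qquad\text{for all }w\in\mathcal C.\tag{3.6}$$

For $w=x^i$ this reads

$$(1-\sigma_1)|d^i|^2\le\langle\nabla f(x^i),d^i\rangle.\tag{3.7}$$

Let $\bar x$ be an accumulation point, necessarily in $\mathcal C$. By (3.7), $|d^i|\le|\nabla f(x^i)|/(1-\sigma_1)$, so $(x^i,d^i)\to(\bar x,\bar d)$ along some subsequence. Monotonicity gives $f(\bar x)\le f(x^{i+1})$, and so (3.5) yields $f(\bar x)\le f(\bar x-t\bar d)$ for all $t\in[0,1]$. Hence $\langle\nabla f(\bar x),\bar d\rangle\le0$, and (3.7) forces $\bar d=0$.

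Along the subsequence we thus have $d^i\to0$ and $z^i\to\bar x$. For each fixed $w\in\mathcal C$, the limit of (3.6) is $\langle\nabla f(\bar x),\bar x-w\rangle\le0$. ∎

This contains [12, Theorem 3.1]. Dropping (3.4) also relaxes the accuracy demanded of the projections. Near a solution with nonzero gradient, that test requires $\varepsilon$ to be of order $|d^i|^2$, while (3.3) only requires order $|d^i|$.

The error bound of [12, Lemma 3.1] was not used, but it follows from (3.2) without a constraint qualification. Indeed, let $\bar z$ be the exact projection of $y:=x-\nabla f(x)$ onto $\mathcal C$. Then $\langle\bar z-y,z-\bar z\rangle\ge0$, so

$$|z-\bar z|^2\le\langle z-y,z-\bar z\rangle\le\varepsilon\max\{\varepsilon,|z-\bar z|\},$$

which implies $|z-\bar z|\le\varepsilon$.

## 4 Concluding remarks

Both convergence theorems of [12] have been obtained, under weaker hypotheses, by the same argument. Along a subsequence the directions converge, and descent forces their limit to be zero. The conditions that define the directions then reduce to the optimality conditions of (1.1).

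The argument is qualitative. The original proofs use Lipschitz continuity to derive intermediate estimates, such as a stepsize bound valid for all iterations. Those estimates are not part of either theorem, and we do not claim them under our hypotheses.
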